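# How Much Can Uncertainty Compensation Shrink the Tube in Robust MPC? A Square-Root Law for Well-Conditioned Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty compensation-based model predictive control (UC-MPC) adds to the static feedback of tube MPC a term that cancels the matched uncertainty. This paper asks by what factor $\Gamma$ its state and input tubes must be enlarged before some static linear gain can meet them. We consider continuous-time linear systems with $n$ measured states, $m$ inputs and componentwise bounded uncertainties, with no restriction on gain or bandwidth. We prove $\Gamma\le 37\sqrt{m\kappa}$, where $\kappa$ is a condition number of the compensated dynamics. For every $n>m\ge2$, there is a design with $\kappa\le3$ and $\Gamma\ge\sqrt m/4$. For well-conditioned designs, the largest possible advantage of compensation is therefore of order $\sqrt m$, whatever the number of states. Some dependence on $\kappa$ is necessary, since $\Gamma$ is unbounded over single-input systems. For arbitrary conditioning we prove $\Gamma\le17n$, which improves to $O(\sqrt{n\log n})$ when $\kappa$ and the normalized input matrix are polynomially bounded.

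**Key words:** Model predictive control, Constrained control, Adaptive control, Robust control, Peak-to-peak gain.

## 1 Introduction

Robust MPC enforces constraints by holding part of the state and input ranges in reserve. In tube MPC, a static gain keeps the state near a nominal trajectory, and the constraints are tightened by the worst-case deviations [1]. The gain can be optimized to reduce this tightening [2].

A second approach estimates the matched uncertainty and cancels it [3,4]. The UC-MPC framework of Tao, Zhao, Kolmanovsky and Hovakimyan [5] uses an $\mathcal L_1$ adaptive controller for this purpose and a static gain for the unmatched uncertainty. The authors of [5] observe that their law is the tube MPC law plus one adaptive term, and they expect this term to yield a much tighter tube [5, Section 3.1]. Their simulations, however, give both controllers the same gain. A tube MPC designer could choose another one, for example a high gain in the actuated directions. This leaves open how much compensation improves on the *best* static gain.

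Earlier comparisons address other aspects of this question. The authors of [6,7] relate $\mathcal L_1$ adaptive controllers to linear *dynamic* controllers. High-gain static feedback is known to reject purely matched disturbances [8]. For peak criteria in discrete time, the optimal linear state feedback may have to be dynamic [9], although nonlinear static feedback can match it [10]. Static gains are optimal in $\mathcal H_\infty$ state-feedback control [11]. Combining that fact with the peak-gain estimate of [12] and the usual norm conversions bounds the advantage by $O(n^2)$ for box-shaped tubes. We are not aware of a bound independent of $n$, or of matching lower bounds.

**Contributions:** Let $\Gamma$ be the advantage of a UC-MPC design over all static linear gains, and let $\kappa$ be its condition number, both defined in Section 2. We construct static gains showing that $\Gamma\le37\sqrt{m\kappa}$ (Theorem 1). We show that the order $\sqrt m$ is attained with bounded $\kappa$. One unmatched channel suffices for this (Theorem 3), and in a second example the separation persists even when the static gain has unlimited control authority (Theorem 4). We also reduce the unconditional $O(n^2)$ bound to $17n$ (Theorem 2), and show that $\kappa$ cannot be removed from Theorem 1 (Theorem 5).

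The square root is related to projection constants [13]. Our upper bound uses the determinant argument of Kiefer and Wolfowitz [14], averaged over frequency. Two of our lower bounds use Sobczyk's Hadamard trace argument [15].

*Notations:* For vectors and matrices, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the (induced) 2-norm and $\infty$-norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $B_j$ for the $j$th column of $B$, $B^\dagger$ for its pseudo-inverse and $B^*$ for its conjugate transpose.

## 2 Problem Statement

As in [5], consider
$$\dot x=Ax+B(u+f(t,x))+B_uw(t),$$
where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, $[B\ B_u]$ is invertible and $B_u^\top B=0$.

**Assumption 1.** The uncertainties satisfy $|f_j|\le b_{f_j}$ and $|w_l|\le b_{w_l}$, with $b_{f_j}>0$ and $b_{w_l}\ge0$.

We rescale the inputs so that $b_{f_j}=1$. We absorb the bounds on $w$ into $E=B_u\operatorname{diag}(b_{w_l})$ and delete its zero columns. The deviations $e=x-x_{\rm n}$ and $\tilde u=u-u_{\rm n}$ from a nominal trajectory then obey
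$$\dot e=Ae+B(\tilde u+f)+Ew,\qquad e(0)=0,\qquad \|f\|_\infty,\|w\|_\infty\le1. \tag{1}$$
All worst cases below are over $t\ge0$ and all measurable signals $f,w$ with these bounds.

UC-MPC applies $\tilde u=K_xe+u_{\rm a}$, where $A_m=A+BK_x$ is Hurwitz and $u_{\rm a}$ approximates $-f$. Under exact cancellation, the deviation is
$$\dot{\bar e}=A_m\bar e+Ew,\qquad \bar e(0)=0.$$
A *design* consists of the plant, the gain $K_x$, and centered boxes $\tilde{\mathcal X},\tilde{\mathcal U}$ with positive half-widths $\rho_i,\rho_{u,j}$.

**Assumption 2.** In the worst case, $\bar e\in\tilde{\mathcal X}$ and $K_x\bar e-f\in\tilde{\mathcal U}$.

**Remark 1 (Relation to the bounds of UC-MPC).** Read the $\mathcal L_1$ norms in [5, Lemma 6] as induced peak gains. The boxes of that lemma then satisfy Assumption 2, so our upper bounds apply to every tuning. Our examples have $K_x=0$ and unit boxes. For Lipschitz $f$, the same lemma with the scaling of [5, Section 5.2] certifies $1+\varepsilon$ times these boxes for any $\varepsilon>0$, once the filter and estimator are fast enough. Zero bounds $b_{w_l}$ in the examples may be made slightly positive, at an arbitrarily small loss.

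Tube MPC applies $\tilde u=Ke$. For a stabilizing $K$, let $\Gamma(K)$ be the least $\gamma$ such that $e\in\gamma\tilde{\mathcal X}$ and $Ke\in\gamma\tilde{\mathcal U}$ in the worst case. The *advantage of compensation* is
$$\Gamma=\inf_K\Gamma(K).$$
By linearity, tube MPC can use the same tightened constraints as UC-MPC if the uncertainty bounds are divided by any $\gamma>\Gamma$.

To measure conditioning, define the tube norm
$$\|x\|_T=\max\Big\{\max_i\frac{|x_i|}{\rho_i},\ \max_j\frac{|(K_xx)_j|}{\rho_{u,j}}\Big\}=\max_{1\le i\le p}|c_i^\top x|,$$
where $p=n+m$. For the boxes of [5], the second group of terms is redundant. Let $a$ be the induced norm $\|A_m\|_T$. Let $\tau$ be the peak-to-peak gain from $d$ to $x$ of $\dot x=A_mx+d$ in this norm. The *condition number* is
$$\kappa=a\tau.$$
Since $\tau\ge\|A_m^{-1}\|_T$, we have $\kappa\ge1$. A bound on $\kappa$ places no restriction on the size or conditioning of $B$.

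Under Assumptions 1 and 2, **our objectives** are to

- (O1) bound $\Gamma$ from above by constructing a static gain, and
- (O2) exhibit designs for which no static gain does substantially better.

## 3 Overview of the Comparison

Write $K=K_x+L$ and $v=Le$, so that $\dot e=A_me+B(v+f)+Ew$. Assumption 2 gives $\|\bar e\|_T\le1$ and $\rho_{u,j}\ge1$. Hence
$$\Gamma(K)\le\sup\|e\|_T+\sup\|v\|_\infty. \tag{2}$$

**Remark 2 (Purely matched uncertainty).** If $w=0$, classical high-gain feedback [8] gives $\Gamma\le1$. Choose coordinates with $A_m+A_m^\top\prec0$, and let $L=-B^\dagger(kI+A_m)$. Then $y=B^\dagger e$ obeys $\dot y=-ky+f$. The component of $e$ orthogonal to the range of $B$ has stable dynamics, independent of $k$ and driven by $y$. Thus $e=O(1/k)$ and $\|Ke\|_\infty\le1+O(1/k)$.

When $w\ne0$, a high gain also reacts to the unmatched uncertainty, and in weakly actuated directions this can require a very large input. We therefore use high gain in the strongly actuated directions and mild damping in the others. At each frequency, the resulting change in the state response lies in an $m$-dimensional subspace. This is what makes the bound independent of $n$.

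## 4 Static Gain Design with Uniform Performance Bounds

The proofs of Lemmas 1–3 are in the appendix. Set $\alpha=1/(2\tau)\le a/2$ and $A_\alpha=A_m+\alpha I$.

### 4.1 From Peak Bounds to a Quadratic Certificate

Call a vector $c$ *admissible* if $|c^\top x|\le\|x\|_T$ for all $x$.

**Lemma 1.** *The matrix $A_\alpha$ is Hurwitz, and $\int_0^\infty|c^\top \mathrm e^{A_\alpha t}x|\,dt\le2\tau\|x\|_T$ for admissible $c$. Suppose that $M=\sum_k\pi_k\tilde c_k\tilde c_k^\top\succ0$, with admissible $\tilde c_k$, $\pi_k\ge0$ and $\sum_k\pi_k\le1$. Let $W=\int_0^\infty \mathrm e^{A_\alpha^\top t}M\mathrm e^{A_\alpha t}dt$. Then there are a positive diagonal $N$ with $\operatorname{tr}N\le8$ and a matrix $P$ such that, for $\hat E=EN^{-1/2}$,*
$$A_\alpha^\top P+PA_\alpha+M+P\hat E\hat E^\top P=0,\qquad W\preceq P\preceq2W. \tag{3}$$
*For a fixed finite family $\tilde c_k$, both $N$ and $P$ depend continuously on the weights.*

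The next lemma collects standard consequences of dissipativity.

**Lemma 2.** *Suppose that $C^\top C\succ0$ and $F+F^\top+2\alpha I+C^\top C+GG^\top\preceq0$. Then $F+\alpha I$ is Hurwitz. The system $(F+\alpha I,G,C)$ has $\mathcal H_\infty$ norm at most one, and both its Gramians are at most $I$. The solution of $\dot\xi=F\xi+Gd$, $\xi(0)=0$, satisfies $\|\xi\|\le\sqrt\tau\sup\|d\|$.*

### 4.2 Weights for the Individual Channels

Define
$$\mathcal S(\omega)=\operatorname{range}\big((\mathrm i\omega I-A_\alpha)^{-1}B\big),\qquad \phi(\omega)=\min\{4,(17a/\omega)^2\}.$$

**Lemma 3.** *There are weights $\mu_i>0$ with sum one and functions $\ell_i(\omega)\ge0$ such that $M_0=\sum_i\mu_ic_ic_i^\top$ satisfies, for every $i$,*
$$|c_i^\top z|^2\le\ell_i(\omega)\,z^*M_0z\quad\text{for }z\in\mathcal S(\omega),\qquad \frac1{2\pi}\int_{\mathbb R}\ell_i\phi\,d\omega\le22ma.$$

The vectors $(A_m^\top/a)^lc_i$ are admissible, so Lemma 1 applies to
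$$M=\sum_{l\ge0}2^{-l-1}a^{-2l}(A_m^\top)^lM_0A_m^l.$$
This matrix satisfies $M_0\preceq2M$ and $A_m^\top MA_m\preceq2a^2M$. Since $A_m$ commutes with $\mathrm e^{A_\alpha t}$, (3) gives
$$A_m^\top PA_m\preceq2A_m^\top WA_m\preceq4a^2W\preceq4a^2P.$$
For the rest of this section, use state coordinates in which $P=I$, and transform the $c_i$ accordingly. The last inequality and (3) yield
$$\|A_m\|\le2a,\qquad \|M\|\le4a,\qquad \|\hat E\|^2\le4a. \tag{4}$$

### 4.3 The Gain and Its Input Bound

Split the right singular vectors of $\sqrt m\,B$ into two groups. The columns of $O_{\rm h}$ correspond to singular values above $\sqrt a$, and those of $O_{\rm l}$ to the rest. Either group may be empty. For $\bullet\in\{{\rm h},{\rm l}\}$, put
$$B_\bullet=\sqrt m\,BO_\bullet,\qquad v_\bullet=O_\bullet^\top v/\sqrt m,\qquad f_\bullet=O_\bullet^\top f/\sqrt m.$$
Then $B_{\rm h}^\top B_{\rm l}=0$, $\|B_{\rm h}^\dagger\|\le a^{-1/2}$, $\|B_{\rm l}\|\le\sqrt a$ and $\|f_\bullet\|\le1$. Let $\hat w=N^{1/2}w$ and $d=(\hat w,f_{\rm l})$, so that $\|\hat w\|\le\sqrt8$ and $\|d\|\le3$.

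For $k>0$, **the static gain $L$ is defined by**
$$v_{\rm h}=-B_{\rm h}^\dagger(kI+A_m)e,\qquad v_{\rm l}=-B_{\rm l}^\top e. \tag{5}$$
Let the columns of $V$ be an orthonormal basis of $\ker B_{\rm h}^\top$, and define
$$F=V^\top(A_m-B_{\rm l}B_{\rm l}^\top)V,\qquad G=V^\top[\hat E\ \ B_{\rm l}],\qquad C=M^{1/2}V.$$
By (3),
$$F+F^\top+2\alpha I+C^\top C+GG^\top=-V^\top B_{\rm l}B_{\rm l}^\top V\preceq0,$$
so Lemma 2 applies. For the analysis we use the reference system $\dot\xi=F\xi+Gd$, $\xi(0)=0$.

**Lemma 4.** *The gain (5) is stabilizing. Uniformly in time and in the uncertainties,*
$$e=V\xi+O(1/k),\qquad \|v\|_\infty\le16\sqrt{m\kappa}+O(1/k).$$

*Proof.* Write $e=B_{\rm h}y+Vz$. The closed loop is
$$\dot y=-ky+f_{\rm h}+B_{\rm h}^\dagger\hat E\hat w,\qquad \dot z=Fz+Gd+V^\top A_mB_{\rm h}y.$$
This triangular system is stable. By (4), $k\|y\|\le1+2\sqrt8<7$, which gives $e=V\xi+O(1/k)$. Lemma 2 gives $\|\xi\|\le3\sqrt\tau$. Hence
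$$\|v_{\rm h}\|\le7+6\sqrt\kappa+O(1/k),\qquad \|v_{\rm l}\|\le3\sqrt\kappa+O(1/k).$$
Finally, $\|v\|_\infty\le\sqrt m(\|v_{\rm h}\|+\|v_{\rm l}\|)$ and $\kappa\ge1$. ∎

### 4.4 Individual State Bounds

**Lemma 5.** *In the worst case, $\|V\xi-\bar e\|_T\le20\sqrt{m\kappa}$.*

*Proof.* The transfer matrix from $d$ to $V\xi-\bar e$ is
$$\Delta(s)=V(sI-F)^{-1}G-(sI-A_m)^{-1}[\hat E\ \ 0].$$
Using $VV^\top=I-B_{\rm h}B_{\rm h}^\dagger$, we find
$$(sI-A_m)\Delta(s)=[-B_{\rm h}B_{\rm h}^\dagger\hat E\ \ B_{\rm l}]-(B_{\rm h}B_{\rm h}^\dagger A_m+B_{\rm l}B_{\rm l}^\top)V(sI-F)^{-1}G.$$
Every column on the right lies in the range of $B$. Thus, at $s=-\alpha+\mathrm i\omega$, the range of $\Delta(s)$ is contained in $\mathcal S(\omega)$.

On this line, Lemma 2 applied to each term of $\Delta$ gives $\|M^{1/2}\Delta\|\le2$. Moreover, $\|F+\alpha I\|$ and $\|A_\alpha\|$ are at most $7a/2$, and $\|G\|\le\sqrt{5a}$. For $|\omega|\ge7a$, both resolvents therefore have norm at most $2/|\omega|$, and
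$$\|M^{1/2}\Delta\|\le\frac{4(\sqrt5+2)a}{|\omega|}\le\frac{17a}{|\omega|}.$$
Hence $\|M^{1/2}\Delta\|^2\le\phi(\omega)$ for all $\omega$. Lemma 3 and $M_0\preceq2M$ now give $\|c_i^\top\Delta\|^2\le2\ell_i\phi$.

Let $\delta$ be the impulse response of $\Delta$, whose poles lie to the left of the line. Parseval's identity gives
$$\int_0^\infty \mathrm e^{2\alpha t}\|c_i^\top\delta(t)\|^2dt\le44ma.$$
By Cauchy–Schwarz, $\int_0^\infty\|c_i^\top\delta\|\,dt\le\sqrt{44m\kappa}$. The claim follows from $\|d\|\le3$ and $3\sqrt{44}<20$. ∎

## 5 Formal Guarantees for Static Tube MPC

**Theorem 1.** *Every design satisfying Assumptions 1 and 2 has*
$$\Gamma\le37\sqrt{m\kappa}.$$

*Proof.* By (2), Lemmas 4 and 5, and $\|\bar e\|_T\le1$, the gain (5) has $\Gamma(K)\le1+36\sqrt{m\kappa}+O(1/k)$. Let $k\to\infty$. ∎

The following bound is better for badly conditioned designs. Let $b=\max_j\|B_j\|_T$ and $\bar\kappa=\tau\max\{a,b\}$.

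**Theorem 2.** *Every design satisfying Assumptions 1 and 2 has*
$$\Gamma\le\min\Big\{17n,\ 12\sqrt{n\ln(27m\bar\kappa^3)}\Big\}.$$

The proof is in the appendix.

**Remark 3 (Scope).** Neither proof uses $B_u^\top B=0$, and neither bound involves $p$. Both therefore hold for any $E$ and any symmetric polytope $\tilde{\mathcal X}$ with nonempty interior. The size of the static gain is unrestricted, as is the filter bandwidth of UC-MPC.

## 6 Case Studies: Lower Bounds

In all three examples, $K_x=0$ and both boxes are unit cubes, so $\|\cdot\|_T=\|\cdot\|_\infty$.

The first two use two common facts. For a static gain, $R(s)=(sI-A-BK)^{-1}$ satisfies the resolvent identity
$$R(0)R(\sigma)=\frac{R(0)-R(\sigma)}{\sigma}. \tag{6}$$
Next, let $q\ge2$ be a power of two. The Sylvester–Hadamard matrix $H$ of order $q$ is symmetric, has entries $\pm1$ and trace zero, and satisfies $H^2=qI$. Thus $H/\sqrt q=H_+H_+^\top-H_-H_-^\top$, where $[H_+\ H_-]$ is orthogonal and each block has $q/2$ columns. As in [15], every $q\times q$ matrix $Y$ satisfies
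$$\big|\operatorname{tr}(H_+^\top YH_+)-\operatorname{tr}(H_-^\top YH_-)\big|=\frac{|\operatorname{tr}(HY)|}{\sqrt q}\le\sqrt q\,\|Y\|_\infty. \tag{7}$$

### 6.1 One Unmatched Channel Suffices

**Theorem 3.** *For every $n>m\ge2$, some design satisfying Assumptions 1 and 2 has $\kappa\le3$ and $\Gamma\ge\sqrt m/4$.*

*Proof.* Let $q$ be the largest power of two not exceeding $m$. Pad $H_\pm$ with zeros to $m$ rows, which preserves the bound (7) for $m\times m$ matrices. Complete $H_+$ to an orthogonal matrix $[H_+\ H_\perp]$. Put $r=n-q/2$, let $S$ be the $r\times r$ lower shift, and take
$$A=\begin{bmatrix}-I+S/2&0\\0&-I_{q/2}\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \varepsilon H_\perp^\top\\ \sqrt m\,H_+^\top\end{bmatrix},\qquad E=\frac12\begin{bmatrix}I_{n-m}\\0\end{bmatrix},$$
with $\varepsilon>0$ small. Since $\|\mathrm e^{At}\|_\infty\le \mathrm e^{-t/2}$, Assumption 2 holds and $\kappa\le3$.

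Suppose that $\Gamma(K)\le\gamma=\sqrt m/4$. Below, implied constants depend on $n$ and $m$, but not on $K$ or $\varepsilon$. The matrix $\mathcal G(s)=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]R(s)$ satisfies $\|\mathcal G(0)B\|_\infty\le\gamma$, and $\|\mathcal G(\sigma)E_1\|_\infty\le\gamma$ for $\sigma\ge0$.

We first show that $\mathcal G(0)=O(1)$. For $\sigma=1,\dots,r$, let $x^\sigma=R(\sigma)E_1$. Both $x^\sigma$ and $Kx^\sigma$ are $O(1)$, and
$$x^\sigma=(\sigma I-A)^{-1}(E_1+BKx^\sigma).$$
Hence $x^\sigma_i=(2\sigma+2)^{-i}+O(\varepsilon)$ for $i\le r$. The leading terms form an invertible Vandermonde matrix. Also, $BH_+=\left[\begin{smallmatrix}0\\ \sqrt m I\end{smallmatrix}\right]$. For small $\varepsilon$, the matrix $[x^1\cdots x^r\ \ BH_+]$ therefore has an $O(1)$ inverse. By (6) and the bounds above, $\mathcal G(0)$ maps each of its columns to an $O(1)$ vector. Thus $\mathcal G(0)=O(1)$.

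Let $Y=-KR(0)B$, so that $\|Y\|_\infty\le\gamma$. Since $BH_-=O(\varepsilon)$, we have $YH_-=O(\varepsilon)$. For constant $f$ and $w=0$, the last $q/2$ states converge to $\sqrt m\,H_+^\top(I-Y)f$. Hence $\|H_+^\top(I-Y)\|_\infty\le1/4$, and each diagonal entry of $H_+^\top YH_+$ is at least $3/4$. Now (7) and $m<2q$ give
$$\tfrac38q-O(\varepsilon)\le\sqrt q\,\gamma<\tfrac{\sqrt2}4q.$$
This is false for sufficiently small $\varepsilon$, chosen independently of $K$. ∎

**Remark 4 (Sharpness).** Fix $\kappa_0\ge3$ and $n>m\ge2$. By Theorems 1 and 3, the supremum of $\Gamma$ over designs with $\kappa\le\kappa_0$ lies between $\sqrt m/4$ and $37\sqrt{m\kappa_0}$. The example also has $\bar\kappa=O(\sqrt m)$. Taking $n=m+1$ shows that Theorem 2 is tight up to a factor $O(\sqrt{\log n})$ among designs with $\bar\kappa\le n^c$, for each fixed $c\ge1$.

### 6.2 Unlimited Control Authority Does Not Close the Gap

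The previous example has an ill-conditioned $B$ and relies on the input bound. The next one needs neither.

**Theorem 4.** *Let $m$ be a power of two and $n=4m$. Some design satisfying Assumptions 1 and 2 has $\kappa=4$ and $B^\top B$ a multiple of $I$, while every stabilizing static gain has $\sup\|e\|_\infty\ge\sqrt m/10$.*

*Proof.* With $q=2m$ and blocks of $q$ rows, take
$$A=\begin{bmatrix}-I&0\\I&-I\end{bmatrix},\qquad B=\begin{bmatrix}0\\q^2H_+\end{bmatrix},\qquad E=\begin{bmatrix}I\\0\end{bmatrix}.$$
Assumption 2 holds, and $a=\tau=2$. Suppose that $\sup\|e\|_\infty\le\gamma=\sqrt m/10$. The upper block of $R(s)E$ is $I/(s+1)$. Its lower block $X(s)$ satisfies $H_-^\top X(s)=H_-^\top/(s+1)^2$, and $\|X(\sigma)\|_\infty\le\gamma$ for $\sigma\ge0$.

Put $Z=4X(1)$ and $Y=2X(0)-4X(1)$. Then $H_-^\top Z=H_-^\top Y=H_-^\top$, and (6) gives
$$R(0)\begin{bmatrix}0\\Z\end{bmatrix}=R(0)\big(4R(1)E-2E\big)=\begin{bmatrix}0\\Y\end{bmatrix}.$$
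Since $ZH_+=H_+H_+^\top ZH_+$, it follows that
$$\|YH_+\|_\infty\le q^{-2}\|R(0)B\|_\infty\|H_+^\top ZH_+\|_\infty\le q^{-2}\cdot\gamma\cdot4q\gamma=\tfrac1{50}.$$
Thus $|\operatorname{tr}(H_+^\top YH_+)|\le q/50$, whereas $\operatorname{tr}(H_-^\top YH_-)=q/2$. By (7),
$$0.48\,q\le6\gamma\sqrt q<0.43\,q,$$
a contradiction. ∎

**Remark 5.** Both proofs use only constant $f$. The two separations therefore hold for any Lipschitz constants in [5, Assumption 1].

### 6.3 The Condition Number Cannot Be Removed

**Theorem 5.** *For every sufficiently large prime $n\equiv3\pmod4$, some design satisfying Assumptions 1 and 2 has $m=1$, $\kappa\le5n^2$ and $\Gamma\ge n^{1/7}$.*

*Proof.* Write $n=2\nu+1$. Identify $x\in\mathbb R^n$ with the 1-periodic trigonometric polynomial of degree at most $\nu$ that equals $x_j$ at $j/n$, for $j=0,\dots,n-1$. Let $D$ be differentiation and $A=D-I$. The translation $\mathrm e^{Dt}$ is orthogonal and $\|D\|\le\pi n$. Hence $\kappa\le\sqrt n(1+\pi n^{3/2})\le5n^2$.

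Let $h$ represent the Fejér kernel $\Phi$, whose Fourier coefficients are $1-|k|/(\nu+1)$ for $|k|\le\nu$. Recall that $\Phi\ge0$, $\int_0^1\Phi=1$ and $\sum_j\Phi(t+j/n)=n$. Let $Q_{jk}$ be the Legendre symbol of $j-k$ modulo $n$. The matrix $Q$ is circulant and skew-symmetric. By the Gauss sum formula, its eigenvalue is zero on constants and has modulus $\sqrt n$ on every other Fourier mode. Take
$$E=h/2,\qquad B=\beta n^{-1/2}Qh,\qquad \beta=n^{-1/3}.$$
Then $E^\top B=0$ and $\|\bar e\|_\infty\le1/(2-2/\mathrm e)<1$.

Suppose that $\Gamma(K)\le\gamma=n^{1/7}$. Define
$$\eta(t)=K\mathrm e^{At}h,\qquad \zeta(t)=K\mathrm e^{At}B,\qquad \psi(t)=(\mathrm e^{At}B)_0.$$
In this proof, hats denote Laplace transforms at $\mathrm i\omega$, norms of functions are $\mathcal L_2$ norms, and $\lesssim$ hides absolute constants.

Each of the three functions is $\mathrm e^{-t}$ times a trigonometric polynomial. Its norm is therefore comparable to the Euclidean norm of that polynomial's coefficients. This gives
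$$\|\zeta\|\lesssim\beta\|\eta\|,\qquad \|\dot\eta\|\lesssim n\|\eta\|,\qquad \|\psi\|\asymp\beta\sqrt n.$$
The properties of $\Phi$ give $\sup|\psi|\le\beta\sqrt n$. Summing over the modes gives
$$|\hat\psi|\le\beta\sum_{|k|\le\nu}|1+\mathrm i(\omega-2\pi k)|^{-1}\lesssim\beta\ln n.$$

We have $\mathrm i\omega\hat\eta=\eta(0)+\hat{\dot\eta}$ and $\eta(0)^2\le2\|\eta\|\|\dot\eta\|\lesssim n\|\eta\|^2$. Consequently, at least half the energy of $\hat\eta$ lies in $|\omega|\le C_0n$ for an absolute constant $C_0$. The bound on the input response to $w$ gives $|\hat\eta|\le2\gamma|1-\hat\zeta|$. Integrating over this band yields $\|\eta\|\lesssim\gamma(\sqrt n+\|\zeta\|)$. Since $\beta\gamma\to0$, we obtain $\|\zeta\|\lesssim\beta\gamma\sqrt n$.

The bound on the input response to $f$ gives $|1-\hat\zeta|^{-1}\le1+\gamma$. The closed-loop impulse response $g$ from $f$ to the coordinate $e_0$ has $\hat g=\hat\psi/(1-\hat\zeta)$. Therefore
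$$\|g-\psi\|\le(1+\gamma)\sup|\hat\psi|\,\|\zeta\|\lesssim\beta\gamma^2\ln n\,\|\psi\|=o(\|\psi\|).$$
It follows that
$$\gamma\ge\int_0^\infty|g|\,dt\ge\frac{\int_0^\infty g\psi\,dt}{\sup|\psi|}\gtrsim\beta\sqrt n=n^{1/6},$$
which is false for large $n$. ∎

## 7 Conclusion

We compared the tubes of UC-MPC with those of the best static linear gain. Without unmatched uncertainty, compensation has no advantage in tube size. With it, the largest advantage among designs with a fixed condition number bound $\kappa_0\ge3$ is of order $\sqrt m$, regardless of the number of states.

The constants are not optimized, and the lower bounds exceed one only for fairly large systems. The best exponent of $\kappa$ in Theorem 1 is not determined: our results place it between $1/14$ and $1/2$. Without any conditioning assumption, the worst-case order in $n$ is located only between $\sqrt n$ and $n$. Measurement noise and delays would limit both controllers and require a separate analysis.

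## Appendix A: Proofs

### A.1 Proof of Lemma 1

Consider $\dot x=A_\alpha x+d+Ew$ with $x(0)=0$. On any finite interval, the definition of $\tau$ and Assumption 2 give
$$\sup\|x\|_T\le\tfrac12\sup\|x\|_T+\tau\sup\|d\|_T+\sup\|w\|_\infty.$$
The peak gains from $d$ and $w$ are therefore at most $2\tau$ and $2$. This proves the first two claims. It also shows that $g_{kl}=\int_0^\infty|\tilde c_k^\top \mathrm e^{A_\alpha t}E_l|\,dt$ satisfies $\sum_lg_{kl}\le2$.

Set $N_{ll}=4\sum_k\pi_kg_{kl}$. These numbers are positive because $M\succ0$ and $E_l\ne0$, and their sum is at most $8$. As in Schur's test, every complex vector $z$ satisfies
$$\|M^{1/2}(\mathrm i\omega I-A_\alpha)^{-1}Ez\|^2\le\sum_k\pi_k\Big(\sum_lg_{kl}|z_l|\Big)^2\le\tfrac12z^*Nz.$$
Thus $(A_\alpha,\hat E,M^{1/2})$ has $\mathcal H_\infty$ norm at most $1/\sqrt2$.

For a stable system with $\mathcal H_\infty$ norm below one, the bounded real lemma [16] gives a unique stabilizing solution $P$ of the Riccati equation in (3). Completing the square along $\dot x=A_\alpha x+\hat E\hat w$, $x(0)=x_0$, gives
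$$x_0^\top Px_0=\sup_{\hat w\in\mathcal L_2}\int_0^\infty\big(x^\top Mx-\|\hat w\|^2\big)dt.$$
Taking $\hat w=0$ shows that $P\succeq W$. If $\|\hat w\|_{\mathcal L_2}=r$, the integral is at most
$$\Big(\sqrt{x_0^\top Wx_0}+r/\sqrt2\Big)^2-r^2\le2x_0^\top Wx_0.$$
Finally, $N$ is linear in the weights, and the stabilizing solution depends continuously on the data by the implicit function theorem. ∎

### A.2 Proof of Lemma 2

The hypothesis implies that $F+\alpha I$ has a negative definite symmetric part, and that $I$ satisfies both Gramian inequalities. Along $\dot\xi=F\xi+Gd$, completing the square gives
$$\tfrac{d}{dt}\|\xi\|^2\le-2\alpha\|\xi\|^2-\|C\xi\|^2+\|d\|^2.$$
This proves the peak bound, since $2\alpha=1/\tau$. The same calculation with $F+\alpha I$ in place of $F$ removes the first term on the right and proves the $\mathcal H_\infty$ bound. ∎

### A.3 Proof of Lemma 3

Let $\mathcal B(\omega)=(1+\mathrm i\omega)(\mathrm i\omega I-A_\alpha)^{-1}B$. It has full column rank and tends to $B$ as $|\omega|\to\infty$. Its singular values are therefore bounded above and away from zero. Since $\int\phi=136a$, we may let $\mathbb E$ denote expectation under the density $\phi/(136a)$.

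Following [14], maximize
$$\mathbb E\log\det(\mathcal B^*M_0\mathcal B)+\frac{m}{100p}\sum_i\log\mu_i$$
over positive weights with sum one. The first term is bounded above and the second tends to $-\infty$ at the boundary, so a maximizer exists. At it, put
$$\ell_i=c_i^\top\mathcal B(\mathcal B^*M_0\mathcal B)^{-1}\mathcal B^*c_i.$$
The pointwise inequality in the lemma follows from Cauchy–Schwarz.

Stationarity shows that $\mathbb E\ell_i+m/(100p\mu_i)$ is independent of $i$. Since $\sum_i\mu_i\ell_i=m$, its common value is $1.01m$. Hence
$$\frac1{2\pi}\int\ell_i\phi\,d\omega\le\frac{136\cdot1.01}{2\pi}\,ma<22ma. \qquad ∎$$

### A.4 Proof of Theorem 2

For a point $\varpi=(\mu,\lambda)$ of the probability simplex in $\mathbb R^{p+m}$, put
$$M=\tfrac12\sum_i(\mu_i+1/p)c_ic_i^\top,\qquad \Lambda=\tfrac12\operatorname{diag}(\lambda_j+1/m).$$
Take $N$ and $P$ from Lemma 1, and let $L=-\Lambda^{-1}B^\top P$. In coordinates with $P=I$, define
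$$\hat B=B\Lambda^{-1/2},\qquad F=A_m-\hat B\hat B^\top,\qquad G=[\hat E\ \ \hat B],\qquad C=\begin{bmatrix}M^{1/2}\\-\hat B^\top\end{bmatrix}.$$
By (3), Lemma 2 applies. The impulse response from $d=(N^{1/2}w,\Lambda^{1/2}f)$ to $(M^{1/2}e,\Lambda^{1/2}v)$ is $g(t)=C\mathrm e^{Ft}G$, and $\|d\|\le3$.

Let the vector $h(\varpi)$ list the worst-case values of the $|c_i^\top e|$ and the $|v_j|$. It is continuous, because $L$ is stabilizing and continuous in $\varpi$. Applying Cauchy–Schwarz across the channels gives
$$\varpi^\top h(\varpi)\le3\sqrt2\,J,\qquad J=\int_0^\infty\|g(t)\|_F\,dt. \tag{8}$$

We bound $J$ in two ways. First, as in the Hankel estimate of [12], the Gramian bounds give
$$J\le\int_0^\infty\|C\mathrm e^{Ft/2}\|_F\,\|\mathrm e^{Ft/2}G\|_F\,dt\le2n.$$

Second, let $W_o$ and $W_c$ be the Gramians of $(F+\alpha I,G,C)$. Then
$$\int_0^\infty t\,\mathrm e^{t/\tau}\|g\|_F^2\,dt=\operatorname{tr}(W_oW_c)\le n,\qquad \int_0^\infty \mathrm e^{t/\tau}\|g\|_F^2\,dt\le\|G\|_F^2.$$
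Taking traces in (3) gives $\|\hat E\|_F^2\le-2\operatorname{tr}A_m\le2na$.

To bound $\hat B$, let $\psi(t)=c_i^\top \mathrm e^{A_\alpha t}B_j$. Lemma 1 gives $\int|\psi|\le2\tau b$ and $\sup|\psi|\le\int|\dot\psi|\le3\kappa b$. Hence $B_j^\top PB_j\le2B_j^\top WB_j\le12\tau\kappa b^2$, and $\|\hat B\|_F^2\le24m^2\tau\kappa b^2$. It follows that $\|G\|_F^2\le n\theta/\tau$ with $\theta=26m\bar\kappa^3$.

Cauchy–Schwarz, integration by parts and Jensen's inequality now yield
$$J^2\le2n\int_0^\infty\frac{\mathrm e^{-t/\tau}}{t+\tau/\theta}\,dt=2n\int_0^\infty \mathrm e^{-r}\ln(1+\theta r)\,dr\le2n\ln(1+\theta).$$

It remains to pass from the average in (8) to every channel. Map $\varpi$ to the Euclidean projection of $\varpi+h(\varpi)$ onto the simplex. By Brouwer's theorem, this continuous map has a fixed point. There, $(\varpi'-\varpi)^\top h(\varpi)\le0$ for every $\varpi'$ in the simplex, so each entry of $h(\varpi)$ is at most $\varpi^\top h(\varpi)$. By (2) and (8),
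$$\Gamma\le6\sqrt2\,\min\Big\{2n,\sqrt{2n\ln(1+\theta)}\Big\}\le\min\Big\{17n,\ 12\sqrt{n\ln(27m\bar\kappa^3)}\Big\}. \qquad ∎$$
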